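# Sharp minimax mistake bounds for $p$-norm online classification in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the mistake bounds of the Perceptron, Winnow and $p$-norm algorithms can be improved in high dimension. Suppose that the instances lie in the unit ball of $\ell_p^n$ and are separated with margin one by a vector of dual norm at most $U$. As $U$ and $n/U^2$ tend to infinity, the optimal mistake bound of deterministic algorithms is
$$(1+o(1))\,(p-1)\big(1-(U^2/n)^{2/p}\big)\,U^2,$$
uniformly in $p\ge2$. For $p=\infty$ this reads $(2+o(1))U^2\ln(n/U^2)$. For finite $p$ and unrestricted dimension we find the optimal bound exactly. We also give a quasi-additive algorithm which, given $U$, improves the bound $(p-1)U^2$ for every $p>2$ and every $n$. It is asymptotically optimal when $U\to\infty$ and $\ln U=o(\ln n)$. The full range is covered by an inefficient extension of it.

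**Keywords** Online learning · Mistake bounds · Lower bounds · Martingales

## 1 Introduction

An online classifier predicts the labels of a sequence of instances, and sees each label after predicting it. The classical guarantees for linear classifiers depend on a pair of dual norms. Suppose that every instance has $p$-norm at most one, and that some vector of dual norm at most $U$ attains margin one on every example. For $p=2$ the Perceptron makes at most $U^2$ mistakes (Novikoff 1962). For $p=\infty$ and non-negative competitors, a version of Winnow (Littlestone 1988) makes at most $2U^2\ln n$ mistakes. In between, the $p$-norm algorithm makes at most $(p-1)U^2$ mistakes (Grove et al. 2001; Gentile 2003).

Shalev-Shwartz and Singer (2007) derived all three bounds, together with their extensions to the hinge-loss, from the increase in a dual objective. They observed that their analysis recovers the best constants known. Whether these are the best constants possible is a different question. For the Perceptron it is settled by orthonormal instances. For $p>2$, no argument that shatters a fixed set of instances can reach the constant $p-1$ (see Sect. 6).

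In this paper we answer the question for large $U$ and $n/U^2$. On separable sequences, the optimal coefficient of $U^2$ for deterministic algorithms is asymptotic to
$$(p-1)\big(1-(U^2/n)^{2/p}\big).$$
The convergence is uniform in $p$, and $n/U^2$ may grow arbitrarily slowly. For fixed $p$, therefore, no deterministic algorithm improves the leading constant of the $p$-norm algorithm. When $p$ is of order $\ln n$, the constant can be improved. Winnow's bound is asymptotically optimal precisely when $\ln U=o(\ln n)$. The results extend to the hinge-loss bound when the loss of the competitor is not too large relative to the dimension.

The lower bound comes from an adversary that lets every coordinate of the competitor follow a multiplicative martingale. The upper bound comes from a new complexity function for the primal-dual framework, combined with a guess of the competitor's largest coordinates.

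Sect. 2 defines the problem and states the main theorem. In Sect. 3 we solve the separable problem exactly in unrestricted dimension. In Sect. 4 we bring the dimension of the construction down to nearly $U^2$. Sect. 5 presents the matching algorithms and completes the proof. Earlier work is discussed in Sect. 6, and open questions in Sect. 7.

## 2 Problem setting

Throughout, $p\in[2,\infty]$ and $1/p+1/q=1$. Thus $(p-1)(q-1)=1$ for finite $p$. On trial $t$ the algorithm receives $x_t\in\mathbb R^n$ with $\|x_t\|_p\le1$, predicts a label, and observes $y_t\in\{\pm1\}$. A sequence is *$(U,L)$-admissible* if some $u\in\mathbb R^n$ satisfies
$$\|u\|_q\le U,\qquad \sum_t\big(1-y_t\langle u,x_t\rangle\big)_+\le L .$$
Let $M_p(n,U,L)$ be the smallest worst-case number of mistakes of a deterministic algorithm on such sequences. The algorithm may know $p,n,U,L$, and it need not be linear or efficient.

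For $B>0$ define
$$\Phi(B,L)=L+\frac B2\Big(1+\sqrt{1+4L/B}\Big).$$
This is the positive solution of $M=L+\sqrt{BM}$. It satisfies $B\le\Phi(B,L)\le B+2L$ and $\partial\Phi/\partial B\ge1$. After rescaling, Theorem 2 and Example 3 of Shalev-Shwartz and Singer (2007) state that
$$M_p(n,U,L)\le\Phi\big((p-1)U^2,L\big).\tag{1}$$

The coefficient that replaces $p-1$ is
$$\kappa_p(\Lambda)=(p-1)\big(1-e^{-2\Lambda/p}\big),\qquad \kappa_\infty(\Lambda)=2\Lambda .$$
It is increasing and concave in $\Lambda$ and vanishes at zero. Hence $\kappa_p(c\Lambda)\ge c\,\kappa_p(\Lambda)$ for $c\in[0,1]$. Also, $\kappa_p(\Lambda)\ge1/2$ for $\Lambda\ge1$.

**Theorem 1** *For every $\epsilon\in(0,1)$ there is a constant $A$ such that, for all $p\in[2,\infty]$, $U\ge A$, $L\ge0$ and $n\ge A(U^2+L)$,*
$$\Phi\Big((1-\epsilon)\,\kappa_p\big(\ln\tfrac{n}{U^2+L}\big)U^2,\;L\Big)\;\le\;M_p(n,U,L)\;\le\;\Phi\Big((1+\epsilon)\,\kappa_p\big(\ln\tfrac{n}{U^2}\big)U^2,\;L\Big).$$

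Since $\Phi(B,0)=B$, the case $L=0$ is the formula in the abstract. More generally, the theorem determines the excess $M_p(n,U,L)-L$ up to a factor $1+o(1)$ whenever $p$ is bounded or $\ln(1+L/U^2)=o(\ln(n/U^2))$.

Our lower bounds use the following objects. A *$U$-tree of depth $T$* assigns to every $y\in\{\pm1\}^T$ instances $x_1,\dots,x_T$ and a vector $u$, such that $x_t$ depends only on $y_1,\dots,y_{t-1}$ and
$$\|x_t\|_p\le1,\qquad\|u\|_q\le U,\qquad y_t\langle u,x_t\rangle\ge1\quad\text{for all }t.$$
An adversary that follows the tree and contradicts every prediction forces $T$ mistakes. With uniformly random labels, it forces $T/2$ expected mistakes from any randomized algorithm.

## 3 A martingale view of mistake bounds

Until the proof of Theorem 1 we assume $p<\infty$. The cost of one mistake to the norm of the competitor is described by the map
$$R(r)=\Big(\frac{(r+1)^q+|r-1|^q}{2}\Big)^{1/q},\qquad r\ge0 .$$
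The following elementary estimates are proved in the Appendix.

**Lemma 1** *For $a\in[1,2]$ and $h\in[0,1)$,*
$$1+\frac{a(a-1)}2h^2\;\le\;\frac{(1+h)^a+(1-h)^a}{2}\;\le\;1+\frac{a(a-1)}2\,\frac{h^2}{1-h^2}.\tag{2}$$
*Furthermore,*
$$q-1\;\le\;R(r)^2-r^2\;\le\;(q-1)(1+2/r^2),\tag{3}$$
*where the first inequality holds for $r\ge1$ and the second for $r\ge2$.*

We next explain how scalar functions give rise to trees. Let $\xi$ be uniform on $\{\pm1\}^T$. Let $f,g_1,\dots,g_T$ be functions of $\xi$, where $g_t$ is $\xi_t$ times a function of $\xi_1,\dots,\xi_{t-1}$. Fix points $\xi^1,\dots,\xi^N$ of the cube. For a label sequence $y$, write $y\xi^i$ for the coordinatewise product, and $\hat{\mathbb E}_y$ for the average over $y\xi^1,\dots,y\xi^N$. Define vectors in $\mathbb R^N$ by
$$x_{t,i}=N^{-1/p}\,y_t\,g_t(y\xi^i),\qquad u_i=N^{-1/q}f(y\xi^i).\tag{4}$$
The two occurrences of $y_t$ cancel, so $x_t$ depends only on earlier labels. Moreover,
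$$\|x_t\|_p^p=\hat{\mathbb E}_y|g_t|^p,\qquad\|u\|_q^q=\hat{\mathbb E}_y|f|^q,\qquad y_t\langle u,x_t\rangle=\hat{\mathbb E}_y[fg_t].\tag{5}$$
If the points enumerate the cube, these averages are expectations and do not depend on $y$. This already gives an exact answer.

**Theorem 2** *Let $2\le p<\infty$ and $U\ge1$. Put $r_0=0$, $r_t=R(r_{t-1})$ and $T=\max\{t:r_t\le U\}$. Then $M_p(n,U,0)\le T$ for every $n$, with equality for $n\ge2^T$. For fixed $p$, as $U\to\infty$,*
$$T=(p-1)U^2-\frac{p(p-2)}{3(p-1)}\ln U+O(1).\tag{6}$$

*Proof* We begin with the lower bound. Note that $r_1=1$. Let $f_1=g_1=\xi_1$, and for $t\ge2$ let
$$f_t=f_{t-1}\Big(1+\frac{\xi_t}{r_{t-1}}\Big),\qquad g_t=\xi_t\,\mathrm{sign}(f_{t-1})\Big|\frac{f_{t-1}}{r_{t-1}}\Big|^{q-1}.$$
By induction $\mathbb E|f_t|^q=r_t^q$, and hence $\mathbb E|g_t|^p=1$. Since $(f_t)$ is a martingale,
$$\mathbb E[f_Tg_t]=\mathbb E[f_tg_t]=\mathbb E|f_{t-1}/r_{t-1}|^q=1\qquad(t\ge2),$$
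and $\mathbb E[f_Tg_1]=1$ as well. Applying (4) with $f=f_T$ and all $2^T$ points gives a $U$-tree of depth $T$.

For the upper bound, let $\mathcal H$ be the convex set of vectors with margin at least one on all past examples. Let $m(\mathcal H)$ be the smallest $q$-norm in it, with $m(\emptyset)=\infty$. Given $x$, put $\mathcal H_y=\{u\in\mathcal H:y\langle u,x\rangle\ge1\}$, and predict a label $y$ that minimizes $m(\mathcal H_y)$.

Suppose that the prediction is wrong and the true label is $y$. Then $m(\mathcal H_{-y})\le m(\mathcal H_y)\le U$. Write the minimizers in $\mathcal H_{+1}$ and $\mathcal H_{-1}$ as $c+d$ and $c-d$. We have $c\in\mathcal H$ and $\|d\|_q\ge\langle d,x\rangle\ge1$. Hanner's (1956) inequality for $1\le q\le2$ states that
$$\|c+d\|_q^q+\|c-d\|_q^q\ge\big(\|c\|_q+\|d\|_q\big)^q+\big|\|c\|_q-\|d\|_q\big|^q .$$
The right-hand side is non-decreasing in each of the two norms. Therefore $m(\mathcal H_y)\ge R(m(\mathcal H))$. Since $R$ is increasing and $m(\mathcal H)$ never decreases, $M$ mistakes imply $r_M\le U$.

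The expansion (6) is derived in the Appendix. ∎

Thus, for fixed $p$, the dimension-free bound $(p-1)U^2$ can be improved by only a logarithmic additive term.

## 4 Analysis of the adversary in nearly linear dimension

The tree above has exponentially many coordinates. We would like to keep a random sample of them. However, $|f_T|^q$ is heavy-tailed, and the sample must be accurate for all $2^T$ label sequences.

We make three changes. We start the martingale at a large value, which limits how much it concentrates. We stop it if it becomes too large. Finally, we repair the sampling errors in the margins with a few extra coordinates. The starting value is what produces the factor $1-(U^2/n)^{2/p}$.

Fix $\epsilon\in(0,1/10)$ and put
$$\Lambda=\ln(n/U^2),\qquad K=e^{(1-\epsilon)\Lambda}.$$
In this section $U$ and $\Lambda$ are assumed to exceed a threshold that depends only on $\epsilon$. All $o(1)$ terms refer to $\min\{U,\Lambda\}\to\infty$ and are uniform in $p$.

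**Lemma 2** *There is an integer $T$ with $(1-5\epsilon)\kappa_p(\Lambda)U^2\le T\le2\Lambda U^2$, and there are functions $f\ge0$ and $g_1,\dots,g_T$ of the form used in (4), such that:*

(i) *each of $(f/U)^q,|g_1|^p,\dots,|g_T|^p$ is at most $2K$ and has mean at most one;*

(ii) *$\mathbb E[fg_t]\ge1-\epsilon$ and $|g_t|\le K^{1/p}$ for all $t$.*

*Proof* Let $W=2(1-3\epsilon)\Lambda/q^2$ and set
$$r_0=U\max\big\{\epsilon,\,e^{-(q-1)W/2}\big\},\qquad r_t=R(r_{t-1}),\qquad T=\Big\lfloor(1-\epsilon)\frac{U^2-r_0^2}{q-1}\Big\rfloor .$$
Clearly $T\le WU^2\le2\Lambda U^2$. Since $(q-1)/q=1/p$, we also have
$$T+1\ge(1-\epsilon)(1-\epsilon^2)\,\kappa_p\big((1-3\epsilon)\Lambda/q\big)\,U^2 .$$
Concavity of $\kappa_p$ and the inequality $q\le2$ give
$$\frac{\kappa_p(\Lambda/q)}{\kappa_p(\Lambda)}\ge\max\big\{1-1/p,\;1-e^{-\Lambda/p}\big\}=1-o(1).$$
The lower bound on $T$ follows.

As $r_0\ge\epsilon U$ is large, the second inequality in (3) gives $r_T\le U$. The first gives
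$$\sum_{t=0}^{T-1}\frac1{r_t^2}\le1+\int_0^T\frac{dt}{r_0^2+(q-1)t}\le1+\frac{\ln(U^2/r_0^2)}{q-1}\le1+W.\tag{7}$$

Define
$$f_t=r_0\prod_{s=1}^t\Big(1+\frac{\xi_s}{r_{s-1}}\Big),\qquad\rho_t=(f_t/r_t)^q .$$
By the definition of $R$, we have $\rho_t=\rho_{t-1}(1+\beta_t\xi_t)$, where
$$\beta_t=\tanh\big(q\,\mathrm{artanh}(1/r_{t-1})\big)\le q/r_{t-1}=o(1).$$
So $(\rho_t)$ is a positive martingale with $\rho_0=1$. Let $\sigma$ be the first time at which $\rho_t>K$, or $T$ if there is no such time. Put
$$f=f_\sigma,\qquad g_t=\xi_t\,\rho_{t-1}^{1/p}\,\mathbf 1\{\sigma\ge t\}.$$
Then $(f/U)^q\le\rho_\sigma\le2K$ and $\mathbb E\rho_\sigma=1$. Also $|g_t|^p\le\min\{K,\rho_{t-1}\}$. This proves (i) and the second part of (ii).

To bound the margins, write $f=r_0+\sum_s\xi_s\rho_{s-1}^{1/q}\mathbf 1\{\sigma\ge s\}$. Orthogonality of martingale differences and optional stopping yield
$$\mathbb E[fg_t]=\mathbb E\big[\rho_{t-1}\mathbf 1\{\sigma\ge t\}\big]=\mathbb E\big[\rho_\sigma\mathbf 1\{\sigma\ge t\}\big]\ge1-K^{-\epsilon}\,\mathbb E\rho_T^{1+\epsilon}.$$
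The last step holds because $\sigma<t$ implies $\rho_\sigma>K$, and because $(\rho_t^{1+\epsilon})$ is a submartingale. By (2) and (7),
$$\ln\mathbb E\rho_T^{1+\epsilon}\le\frac{\epsilon(1+\epsilon)}2\sum_t\frac{\beta_t^2}{1-\beta_t^2}\le\epsilon(1+\epsilon)\big(1-3\epsilon+o(1)\big)\Lambda\le\epsilon(1-2\epsilon)\Lambda .$$
Hence $\mathbb E[fg_t]\ge1-e^{-\epsilon^2\Lambda}\ge1-\epsilon$. ∎

The next lemma shows that a single sample serves all label sequences. Its proof is in the Appendix.

**Lemma 3** *Let $f,g_t$ be as in Lemma 2 and let $N=\lceil n/2\rceil$. There are points $\xi^1,\dots,\xi^N$ such that, for every $y\in\{\pm1\}^T$,*
$$\hat{\mathbb E}_y(f/U)^q\le1+\epsilon,\qquad\max_t\hat{\mathbb E}_y|g_t|^p\le1+\epsilon,\qquad\|\delta(y)\|_2\le\epsilon^2U,$$
*where $\delta_t(y)=\hat{\mathbb E}_y[fg_t]-\mathbb E[fg_t]$.*

Individual errors $\delta_t(y)$ may still be much larger than the margin. The bound on their Euclidean norm lets us cancel all of them at once.

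**Theorem 3** *Uniformly in $p\in[2,\infty)$, as $U$ and $n/U^2$ tend to infinity, $\mathbb R^n$ contains a $U$-tree of depth at least $(1-o(1))\,\kappa_p(\ln(n/U^2))\,U^2$.*

*Proof* Define $x_t$ and $u$ by (4), using Lemmas 2 and 3. Let $h_1,\dots,h_T$ be distinct rows of a Hadamard matrix whose order $m\in[T,2T)$ is a power of two. Since $m\le4\Lambda e^{-\Lambda}n$, we have $N+m\le n$. Extend the vectors to
$$\tilde x_t=\big(x_t,\;\epsilon m^{-1/p}h_t\big),\qquad\tilde u=\Big(u,\;-\epsilon^{-1}m^{-1/q}\sum_sy_s\delta_s(y)h_s\Big),$$
and pad them with zeros. The instance $\tilde x_t$ still depends only on earlier labels. By (5) and the orthogonality of the rows,
$$y_t\langle\tilde u,\tilde x_t\rangle=\hat{\mathbb E}_y[fg_t]-\delta_t(y)=\mathbb E[fg_t]\ge1-\epsilon .$$

We have $\|\tilde x_t\|_p\le1+2\epsilon$. Since $q\le2$, every $v\in\mathbb R^m$ satisfies $m^{-1/q}\|v\|_q\le m^{-1/2}\|v\|_2$. Therefore
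$$\|\tilde u\|_q\le(1+\epsilon)U+\|\delta(y)\|_2/\epsilon\le(1+2\epsilon)U .$$
Rescaling gives a $cU$-tree of depth $T$, where $c=(1+2\epsilon)^2/(1-\epsilon)$.

Now run the construction with $U/c$ in place of $U$, which only increases $\Lambda$. The result is a $U$-tree of depth at least $(1-5\epsilon)c^{-2}\kappa_p(\ln(n/U^2))U^2$. As $\epsilon$ was arbitrary, the theorem follows. ∎

## 5 Deriving and analyzing the matching algorithms

Both algorithms below lead to an inequality of the form
$$M\le L+\frac B{2C}+\frac{CM}2,\tag{8}$$
where $M$ is the number of mistakes and $C$ is a step size. Choose $C=\sqrt{B/\Phi(B,L)}\le1$. Then (8) is an equality at $M=\Phi(B,L)$, so it implies $M\le\Phi(B,L)$.

### 5.1 A shifted $p$-norm algorithm

The adversary of Sect. 4 starts every coordinate away from zero. This suggests doing the same in the potential of the algorithm. The shift must not increase the curvature of the potential, and the following choice achieves this.

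Fix an integer $1\le k\le n$. In this subsection we use $k=1$, and larger values are needed in Sect. 5.2. Put
$$\nu=\frac{p-2}{p-1}\Big(\frac kn\Big)^{1/p},\qquad b=\nu Un^{-1/p},\qquad B_k=(p-1)(1-\nu^2)U^2 .$$
Let $\psi(\theta)=(p-2)b+\sqrt{\theta^2+b^2}$, applied to vectors coordinatewise, and define
$$G(\theta)=\frac{\|\psi(\theta)\|_p^2-\|\psi(0)\|_p^2}{2(p-1)},\qquad F(z)=\sup_\theta\big(\langle z,\theta\rangle-G(\theta)\big).$$
The function $G$ is convex, so its conjugate $F$ is a complexity function in the sense of Shalev-Shwartz and Singer (2007).

**Lemma 4** (i) *For all $\theta$ and $x$, $\langle x,\nabla^2G(\theta)x\rangle\le\|x\|_p^2$.*

(ii) *If $\|z\|_q\le U$ and $\|z\|_\infty\le Uk^{-1/q}$, then $F(z)\le B_k/2$.*

*Proof* For $p=2$ we have $G(\theta)=\frac12\|\theta\|_2^2$, and both claims are immediate. Let $p>2$, so that $b>0$.

For scalar $\theta$ write $s=\sqrt{\theta^2+b^2}$. Then $\psi'^2=1-b^2/s^2$, $\psi''=b^2/s^3$ and $\psi\le(p-1)s$. Consequently
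$$(\psi^p)''=p\psi^{p-2}\big((p-1)\psi'^2+\psi\psi''\big)\le p(p-1)\psi^{p-2}.$$
Apply the chain rule to $G$ and drop the non-positive term that comes from the concavity of $a\mapsto a^{2/p}$. Hölder's inequality then gives
$$\langle x,\nabla^2G(\theta)x\rangle\le\|\psi(\theta)\|_p^{2-p}\sum_i\psi(\theta_i)^{p-2}x_i^2\le\|x\|_p^2 .$$

For (ii), let $Z=\|\psi(\theta)\|_p$ and $Z_0=\|\psi(0)\|_p=(p-1)\nu U$. Note that $Z\ge Z_0$ and $(p-2)bk^{1/p}=\nu Z_0$. Write $\|z\|_q=\lambda U$ with $\lambda\in[0,1]$. The bound on $\|z\|_\infty$ gives $\|z\|_1\ge\lambda^qUk^{1/p}$. Since $|\theta_i|\le\psi(\theta_i)-(p-2)b$,
$$\langle z,\theta\rangle\le\|z\|_qZ-(p-2)b\|z\|_1\le U(\lambda Z-\lambda^q\nu Z_0)\le U(Z-\nu Z_0).$$
The last step holds because $q\nu\le p(p-2)/(p-1)^2\le1$, so that $\lambda Z-\lambda^q\nu Z_0$ is non-decreasing on $[0,1]$. Thus
$$F(z)\le\sup_Z\Big(UZ-\frac{Z^2}{2(p-1)}\Big)-U\nu Z_0+\frac{Z_0^2}{2(p-1)}=\frac{B_k}2.\qquad∎$$

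The quasi-additive algorithm for $G$ is given in Fig. 1. Its weight vector is a positive multiple of $\nabla G(\theta)$, and it takes $O(n)$ time per trial.

> INPUT: exponent $p$; shift $b$; step size $C$
>
> INITIALIZE: $\theta=0$
>
> **For** $t=1,2,\dots$
>
> - set $w_i=\psi(\theta_i)^{p-1}\,\theta_i\big/\sqrt{\theta_i^2+b^2}$ for all $i$
> - predict $\mathrm{sign}\langle w,x_t\rangle$
> - after a mistake, add $Cy_tx_t$ to $\theta$

**Fig. 1** The shifted $p$-norm algorithm, for $p>2$

**Theorem 4** *Let $2<p<\infty$. With $k=1$ and $C=\sqrt{B_1/\Phi(B_1,L)}$, the algorithm of Fig. 1 makes at most $\Phi(B_1,L)$ mistakes on every $(U,L)$-admissible sequence, where*
$$B_1=(p-1)\Big(1-\Big(\frac{p-2}{p-1}\Big)^2n^{-2/p}\Big)U^2 .$$

*Proof* By Lemma 4(i), each mistake increases $G(\theta)$ by at most $C^2/2$. After $M$ mistakes, the competitor satisfies $\langle u,\theta\rangle\ge C(M-L)$. For $k=1$, Lemma 4(ii) applies to $u$ itself. Hence $C(M-L)-MC^2/2\le B_1/2$, which is (8). ∎

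This strictly improves (1). For $p=2$ the same proof applies to the Perceptron, with $B_1=U^2$.

### 5.2 Guessing the large coordinates

Lemma 4 gives a better bound for competitors without large coordinates. A competitor can have only a few large coordinates, so we enumerate their approximate values and treat each guess as an expert.

**Theorem 5** *Let $2\le p<\infty$, $1\le k\le n$ and $D=2k\ln(3en/k)$. Then*
$$M_p(n,U,L)\le\Phi\big((\sqrt{B_k}+\sqrt D)^2,\,L\big).$$

*Proof* Let $\Delta=Uk^{-1/q}$ and $\mathcal V=\{\Delta j:j\in\mathbb Z^n,\ \|j\|_1\le k\}$. Then $|\mathcal V|\le\binom{2n+k}k\le e^{D/2}$. Round each coordinate of the competitor $u$ toward zero to a multiple of $\Delta$, and call the result $v^\star=\Delta j$. Since $\|j\|_1\le\|j\|_q^q\le k$, we have $v^\star\in\mathcal V$. The remainder $z=u-v^\star$ satisfies the conditions of Lemma 4(ii).

Each $v\in\mathcal V$ keeps a vector $\theta^v$, initially zero, and a weight, initially one. Its score on trial $t$ is $s_t^v=\langle v+\nabla G(\theta^v),x_t\rangle$. Let $\bar s_t^v$ be the score clipped to $[-1,1]$, and let $\ell_t^v=(1-y_ts_t^v)_+$. The algorithm predicts the sign of the weighted average of the clipped scores. After a mistake, it multiplies each weight by $\exp(C_2y_t\bar s_t^v)$, and it adds $C_1y_tx_t$ to $\theta^v$ whenever $\ell_t^v>0$. The sums below range over the mistakes.

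When $\theta=\theta^{v^\star}$ is updated to $\theta'$, Lemma 4(i) gives
$$\ell_t^{v^\star}-\big(1-y_t\langle u,x_t\rangle\big)_+\le y_t\langle z-\nabla G(\theta),x_t\rangle\le\frac{\langle z,\theta'-\theta\rangle-G(\theta')+G(\theta)}{C_1}+\frac{C_1}2 .$$
Summing and applying Lemma 4(ii), we obtain
$$\sum_t\ell_t^{v^\star}\le L+\frac{B_k}{2C_1}+\frac{C_1M}2 .$$

On a mistake, the weighted average of $y_t\bar s_t^v$ is non-positive. By Hoeffding's lemma, the total weight then grows by a factor of at most $e^{C_2^2/2}$. Since $y_t\bar s_t^v\ge1-\ell_t^v$, it follows that
$$M-\sum_t\ell_t^{v^\star}\le\frac D{2C_2}+\frac{C_2M}2 .$$
Put $B=(\sqrt{B_k}+\sqrt D)^2$, $C_1=C\sqrt{B_k/B}$ and $C_2=C\sqrt{D/B}$. Adding the last two displays gives (8). ∎

### 5.3 Matching the bounds

*Proof of Theorem 1* We may assume $\epsilon\le1/2$. We first treat $p<\infty$.

For the upper bound, let $\Lambda=\ln(n/U^2)$ and $\Lambda'=\Lambda+2\ln\Lambda$. If $\ln(n/k)\le\Lambda'$, then
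$$B_k/U^2\le\kappa_p(\Lambda')+2e^{-2\Lambda'/p}\le(1+2/\Lambda')\,\kappa_p(\Lambda')\le(1+o(1))\,\kappa_p(\Lambda).\tag{9}$$
The second step uses $(p-1)(e^{2\Lambda'/p}-1)\ge\Lambda'$, and the third uses concavity. If $U\le\Lambda$, then (9) applies with $k=1$ and we use Theorem 4, or the Perceptron when $p=2$. Otherwise take $k=\lceil U^2/\Lambda^2\rceil$. Then (9) applies and $D=O(U^2/\Lambda)$. Since $\kappa_p(\Lambda)\ge1/2$, Theorem 5 gives the upper bound.

For the lower bound, put
$$\Lambda_L=\ln\frac n{U^2+L},\qquad B=\Big(1-\frac\epsilon2\Big)\kappa_p(\Lambda_L)U^2,\qquad\bar M=\Phi(B,L),\qquad\bar U=U\sqrt{\bar M/B}.$$
As $B\ge U^2/4$, we have $U^2\le\bar U^2\le U^2+8L$. Thus $\ln(n/\bar U^2)\ge\Lambda_L-\ln8$. For large $A$, Theorem 3 supplies a $\bar U$-tree of depth at least $(1-\epsilon/2)\kappa_p(\Lambda_L)\bar U^2=\bar M$.

Force mistakes on its first $\lfloor\bar M\rfloor$ levels, and multiply the resulting competitor by $U/\bar U$. Its norm is now at most $U$, and its cumulative hinge-loss is at most $\bar M(1-\sqrt{B/\bar M})=L$. Hence $M_p(n,U,L)\ge\bar M-1$. Since $\partial\Phi/\partial B\ge1$ and $U$ is large, replacing $\epsilon/2$ by $\epsilon$ absorbs the rounding.

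Finally, comparing norms gives
$$M_p(n,n^{-1/p}U,L)\le M_\infty(n,U,L)\le M_p(n,n^{1/p}U,L).$$
The constant $A$ does not depend on $p$. Doubling it and letting $p\to\infty$ proves the case $p=\infty$. ∎

On separable sequences, randomization saves a factor of two and no more.

**Corollary 1** *Uniformly in $p\in[2,\infty]$, as $U$ and $n/U^2$ tend to infinity, the optimal worst-case expected number of mistakes of a randomized algorithm on $(U,0)$-admissible sequences is $(\frac12+o(1))\,\kappa_p(\ln(n/U^2))\,U^2$.*

*Proof* As above, it suffices to treat finite $p$. The lower bound follows from Theorem 3.

For the upper bound, use the experts of Theorem 5, but add $\ell_t^vy_tx_t$ to $\theta^v$ on every trial. For the expert $v^\star$, this increases $\langle z,\theta\rangle-G(\theta)$ by at least $(\ell_t^{v^\star})^2/2$. Therefore
$$\sum_t(y_t-\bar s_t^{v^\star})^2\le\sum_t(\ell_t^{v^\star})^2\le B_k .$$
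The function $s\mapsto e^{-(y-s)^2/8}$ is concave on $[-1,1]$. Let $\hat s_t$ be the average of the clipped scores with weights $\exp(-\frac18\sum_{i<t}(y_i-\bar s_i^v)^2)$. By Jensen's inequality,
$$\sum_t(y_t-\hat s_t)^2\le B_k+8\ln|\mathcal V| .$$
Predict against the sign of $\hat s_t$ with probability $\frac12(1-|\hat s_t|)^2$. For either label, the probability of a mistake is at most $\frac12(y_t-\hat s_t)^2$. Choose $k$ as in the proof of Theorem 1, taking $\mathcal V=\{0\}$ and $z=u$ when $k=1$. ∎

We now return to the three examples of Shalev-Shwartz and Singer (2007). In each of them, $U$ and $n/(U^2+L)$ tend to infinity and algorithms are deterministic.

*Example 1* (Perceptron) For $p=2$, the recursion of Theorem 2 gives $r_t=\sqrt t$, and $\kappa_2\to1$. We recover the known optimality of the Perceptron.

*Example 2* (Winnow) Let the instances lie in $[-1,1]^n$, and let a vector in the probability simplex separate them with margin $\gamma=1/U$. The simplex is contained in the $\ell_1$ ball. Conversely, the map $x\mapsto(x,-x,0)$ reduces the $\ell_1$ ball to a simplex of about twice the dimension. So the optimal bound is $(2+o(1))\ln(n\gamma^2)/\gamma^2$. Winnow's bound $2\ln n/\gamma^2$ is asymptotically optimal exactly when $\ln(1/\gamma)=o(\ln n)$. At $\gamma=n^{-1/4}$ it is twice the optimum.

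*Example 3* ($p$-norm algorithms) For fixed $p$, the excess over $L$ in (1) is optimal up to a factor $1+o(1)$. If $p$ varies and $L=0$, then (1) is asymptotically optimal exactly when $p=o(\ln(n/U^2))$. For the customary exponent $p=2\ln n$, with $\ln U=o(\ln n)$, the optimum is smaller by a factor $1-1/e$. The algorithm of Fig. 1 attains it.

## 6 On the connection to previous analyses

The usual way to prove a lower bound for margin classifiers is to shatter a fixed set of instances. Mendelson and Schechtman (2004) studied the shattering dimension of $\ell_p$ balls. To see the limit of this method, suppose that the instances of a $U$-tree do not depend on the labels. Then $T\le U\|\sum_ty_tx_t\|_p$ for every $y$. Let $c_p$ be the $L_p$ norm of a standard Gaussian variable. For random signs, the sharp Khintchine inequality (Haagerup 1981) states that $(\mathbb E|\sum_ty_ta_t|^p)^{1/p}\le c_p\|a\|_2$. Applying it to each coordinate and using Minkowski's inequality gives $T\le c_p^2U^2$. We have $c_p^2<p-1$ for $p>2$. For instance, $c_4^2=\sqrt3$, and $c_p^2\sim p/e$ as $p\to\infty$. Adaptive instances are thus essential for our constant.

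Mistake trees go back to Littlestone (1988), and their margin version underlies the sequential fat-shattering dimension of Rakhlin et al. (2015). The links among trees, martingales and uniform convexity are due to James (1972) and Pisier (1975). Translating a function over the cube, as in (4), is a standard device in that theory. Srebro et al. (2011) used martingale type to prove that mirror descent is nearly optimal. Mayo (2026) gives minimax small-loss rates on $\ell_p$ balls, with constants that depend on $p$. These results concern rates and do not identify the constant in the mistake bound.

The number $p-1$ is known to be sharp in the smoothness inequality for $L_p$ (Ball et al. 1994) and in the corresponding martingale moment inequality (Rio 2009). The asymptotically sharp constant for prediction with expert advice was found by Cesa-Bianchi et al. (1997). These statements concern a single step or a cumulative sum. A separable sequence requires one competitor with a margin on every example, and a tree requires this along every path. Theorem 2 meets these requirements by a short argument built on Hanner's inequality. The main work in Theorem 1 is to meet them in nearly linear dimension, and to match the resulting dependence on $n$ from above.

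On the algorithmic side, the proof of Theorem 4 is the dual-increase argument of Shalev-Shwartz and Singer (2007), applied to a new function $G$. The Hessian calculation follows their Lemma 2 and Grove et al. (2001). The smoothing $\sqrt{\theta^2+b^2}$ also appears in the hypentropy regularizer of Ghai et al. (2020), which interpolates between additive and multiplicative updates in a different way. The exponential weighting in Sect. 5 is standard (Cesa-Bianchi and Lugosi 2006). Replacing $\ln n$ by the logarithm of a ratio is familiar from discrepancy theory (Spencer 1985).

## 7 Discussion

When $U$ and $n/U^2$ are large, one formula gives the optimal separable mistake bound for every $p\ge2$. It shows where the classical constants are final and by how much they can be lowered elsewhere.

Several questions remain. The algorithm of Theorem 5 enumerates exponentially many experts, and we do not know whether $(2+o(1))U^2\ln(n/U^2)$ can be attained in polynomial time when $U$ is a power of $n$. Our improved algorithms use the values of $U$ and $L$, whereas the $p$-norm algorithm needs neither. The two sides of Theorem 1 need not agree when both $p$ and $L$ are large. Finally, our asymptotic results do not cover $n=O(U^2)$.

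## Appendix Technical proofs

*Proof of Lemma 1* The middle expression in (2) equals $\sum_{j\ge0}\binom a{2j}h^{2j}$. For $j\ge1$,
$$\binom a{2j+2}=\binom a{2j}\frac{(2j-a)(2j+1-a)}{(2j+1)(2j+2)},$$
and the last factor lies in $[0,1]$. So every coefficient with $j\ge1$ lies between $0$ and $\binom a2$. This proves (2).

Apply (2) with $a=q$ and $h=1/r$. For $r>1$, Bernoulli's inequality with exponent $2/q$ gives $R(r)^2\ge r^2+q-1$. The case $r=1$ follows by continuity. In the other direction, concavity of the $q$th root gives $R(r)\le r\big(1+\frac{q-1}{2(r^2-1)}\big)$. For $r\ge2$ we obtain
$$R(r)^2-r^2\le(q-1)\Big(\frac{r^2}{r^2-1}+\frac{r^2}{4(r^2-1)^2}\Big)\le(q-1)\Big(1+\frac2{r^2}\Big).\qquad∎$$

*Proof of (6)* The constants here may depend on $p$. By (3), $r_t^2=(q-1)t+O(\ln t)$. Keeping one more term of the binomial series gives
$$R(r)^2-r^2=(q-1)\Big(1+\frac{q(2-q)}{6r^2}+O(r^{-4})\Big).$$
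Summing over the trials, we get
$$(p-1)r_t^2=t+\frac{q(2-q)}{6(q-1)}\ln t+O(1).$$
Now use $r_T^2=U^2+O(1)$, $\ln T=2\ln U+O(1)$ and $q(2-q)/(q-1)=p(p-2)/(p-1)$. ∎

*Proof of Lemma 3* Draw the points independently and uniformly. For each fixed $y$, the points $y\xi^i$ are then independent and uniform as well. Since $T\le2\Lambda U^2$,
$$T/N\le4\Lambda e^{-\Lambda},\qquad KT/N\le4\Lambda e^{-\epsilon\Lambda}=o(1).\tag{10}$$

By Lemma 2(i) and the multiplicative Chernoff bound, each of the $T+1$ averages in the statement exceeds $1+\epsilon$ with probability at most $\exp(-\epsilon^2N/(6K))$. There are $(T+1)2^T$ such events over all $y$. By (10), their union has probability less than $1/2$.

We turn to $\delta(y)$. Fix a unit vector $a\in\mathbb R^T$ and put
$$\phi=\frac f{2UK^{1/q}},\qquad S=K^{-1/p}\sum_ta_tg_t ,$$
so that $f\sum_ta_tg_t=2UK\phi S$. By Lemma 2(i), $\phi\in[0,1]$ and $\mathbb E\phi^2\le\mathbb E\phi^q\le1/K$. By Lemma 2(ii), $S$ is a sum of martingale differences bounded by $|a_t|$. Hence $\mathbb Ee^{\lambda|S|}\le2e^{\lambda^2/2}$ for all $\lambda>0$. Hölder's inequality gives
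$$\mathbb E\big[\phi^2e^{|S|}\big]\le\big(\mathbb E\phi^2\big)^{1-\epsilon/2}\big(\mathbb Ee^{2|S|/\epsilon}\big)^{\epsilon/2}\le Q,\qquad\text{where }Q=2e^{1/\epsilon}K^{-1+\epsilon/2}.$$

For $\mu\in[0,1]$, the exponential series gives $e^{\mu\phi S}\le1+\mu\phi S+\mu^2\phi^2e^{|S|}$. Therefore $\mathbb E\exp\big(\mu(\phi S-\mathbb E[\phi S])\big)\le e^{\mu^2Q}$. By Markov's inequality,
$$\Pr\Big(\hat{\mathbb E}_y[\phi S]-\mathbb E[\phi S]\ge2\mu Q\Big)\le e^{-N\mu^2Q}.$$
Take $\mu=\sqrt{3T/(NQ)}$. This is at most one by (10), because $Q\ge1/K$. The probability above is then at most $e^{-3T}$.

Let $a$ range over a $1/2$-net of the unit sphere with at most $5^T$ elements, and let $y$ range over the cube. The total probability of failure is at most $10^Te^{-3T}<1/2$. Outside this event, every $y$ satisfies
$$\|\delta(y)\|_2\le2\max_a\langle a,\delta(y)\rangle\le8U\sqrt{3K^2QT/N}.$$
By (10), $K^2QT/N\le8e^{1/\epsilon}\Lambda e^{-\epsilon\Lambda/2}=o(1)$. So the right-hand side is at most $\epsilon^2U$. The two failure probabilities sum to less than one, and the required points exist. ∎
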